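\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\perm}{perm}
\DeclareMathOperator{\Gl}{Gl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\eps}{\epsilon}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cA}{\mathcal A}

\title{Additive estimates of the permanent\\ beyond the Monte Carlo rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be an $M\times M$ complex matrix of operator norm at most one. Gurvits's algorithm estimates $\perm(A)$ to additive error $\eps$ in $O(M^2\eps^{-2})$ operations. We give a randomized algorithm that reaches the same error in
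\[
O\big(\min\{M^3+\eps^{-2+\delta},\ M^2\eps^{-2+\delta}\}\big)
\]
unit-cost arithmetic operations, where $\delta>0$ is a very small absolute constant. Thus the exponent of $1/\eps$ falls below $2$, and after cubic preprocessing the cost of precision is independent of the dimension. By rescaling, the same time suffices for error $\eps(\prod_iC_{ii})^{1/2}$ when $A$ is arbitrary and a Gaussian embedding $C$ in the sense of Mukerji and Yang is given. The proof uses Gaussian fields to write the permanent, up to a small error, as the integral of a periodic function whose Fourier coefficients have a controlled absolute sum.
\end{abstract}

\section{Introduction}

For an $M\times M$ complex matrix $A$, the permanent is
\[
\perm(A)=\sum_{\pi\in S_M}\prod_{i=1}^M A_{i\pi(i)}.
\]
It counts perfect matchings in bipartite graphs and gives the transition amplitudes of linear optics \cite{AA}. Its exact evaluation is $\#P$-hard \cite{V}, and the recent exact algorithm of Curticapean \cite{Cu} takes time $(2-c)^M\mathrm{poly}(M)$ for some $c>0$. Efficient multiplicative approximations exist for special classes, such as nonnegative matrices \cite{JSV,CGVY} and matrices satisfying a dominance condition \cite{B2,Ma}.

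For general matrices one asks for an additive estimate. The benchmark is the following result, in which $\|A\|$ is the operator norm.

\begin{theorem}[Gurvits \cite{G}; see \cite{AH}]\label{gurvits}
For every complex $A$ and $\eps\in(0,1)$, one can estimate $\perm(A)$ within $\eps\|A\|^M$, with probability at least $3/4$, in time $O(M^2\eps^{-2})$.
\end{theorem}

Aaronson and Hance \cite{AH} sharpened the error for matrices with repeated columns and removed the randomness for nonnegative matrices. Chakhmakhchyan, Cerf and Garc\'ia-Patr\'on \cite{CCGP} sharpened it for certain positive semidefinite matrices.

Mukerji and Yang \cite{MY} introduced a Gaussian approach. Adapting their terminology, we call
\[
C=\begin{bmatrix}D_1&A\\A^*&D_2\end{bmatrix}\succeq0,\qquad D_1,D_2\text{ diagonal},
\]
a \emph{Gaussian embedding} of $A$. One example is $D_1=D_2=\|A\|I$. For real $A$, their main theorem produces in time $O(M^3+M^2N)$ a sample mean $S_N$ with
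\begin{equation}\label{MY}
\Pr(|S_N-\perm(A)|>t)\le\frac{3^M}{t^2N}\prod_{i=1}^{2M}C_{ii}.
\end{equation}
The factor $3^M$ can already be removed by applying Theorem \ref{gurvits} to $D_1^{-1/2}AD_2^{-1/2}$, which has norm at most one. The bound to beat is therefore $O(M^2\eps^{-2})$ for error $\eps(\prod_iC_{ii})^{1/2}$. It comes from averaging $\eps^{-2}$ samples, each of which needs a matrix--vector product. Fast matrix multiplication can batch these products, but each sample still costs at least $M$.

Our main result improves the dependence on both $\eps$ and $M$. As in \cite{MY}, time is measured in unit-cost arithmetic operations; the conventions are given in Section 2.

\begin{theorem}\label{main}
There are an absolute constant $\delta>0$ and a randomized algorithm which, given an $M\times M$ complex matrix $A$, a Gaussian embedding $C$ of $A$, and $\eps\in(0,1)$, returns $\widehat p$ with
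\[
\Pr\bigg(|\widehat p-\perm(A)|>\eps\Big(\prod_{i=1}^{2M}C_{ii}\Big)^{1/2}\bigg)\le\frac14
\]
in time $O(\min\{M^3+\eps^{-2+\delta},\,M^2\eps^{-2+\delta}\})$. In particular, given only $A$, additive error $\eps\|A\|^M$ is attained in time $O(M^3+\eps^{-2+\delta})$.
\end{theorem}

Within the time $O(M^3+M^2N)$, and in units of $(\prod_iC_{ii})^{1/2}$, the bound \eqref{MY} gives error $O(3^{M/2}N^{-1/2})$, whereas Theorem \ref{main} gives $O((M^2N)^{-1/2-\delta/4})$. We know of no earlier algorithm for arbitrary matrices with running time $\mathrm{poly}(M)\,\eps^{-c}$ and $c<2$. The $\delta$ from our proof is very small, and we have not optimized it. Near the identity, the exponent can be brought arbitrarily close to $1$.

\begin{theorem}\label{near}
For every $\gamma>0$ there is a constant $K$ with the following property. If $\|A\|\le1$, the diagonal of $A$ is nonnegative, and $\lambda=M-\tr A$, then $\perm(A)$ can be estimated within $\eps\in(0,1)$, with probability at least $3/4$, in time $O_\gamma(M^4e^{K\lambda}\eps^{-1-\gamma})$.
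\end{theorem}

The proof of Theorem \ref{main} has three steps. If $A$ is far from every permutation matrix with phases, Gurvits's estimator already has small variance. Otherwise Theorem \ref{near} applies; we prove it by building a different estimator and integrating it with a random lattice rule. Finally, we absorb all but polylogarithmically many (in $1/\eps$) rows and columns into one determinant, and estimate the corrections from small submatrices.

Several ingredients come from earlier work. The first step adapts the argument of Berkowitz and Devlin \cite{BD}, who also proposed using such a dichotomy algorithmically. A related separation of good and bad sites appears in the simulation of shallow circuits \cite{BGL,CGNRT}. Handling a low-rank matrix by polynomial arithmetic goes back to Barvinok \cite{B1}. McCullagh \cite{Mc} approximated permanents by determinants in a different regime. Averaging over lattice rules is a classical method of Korobov and Bakhvalov; see \cite{KKNU,DGS} for modern versions. The expansion in Section 4 is an anchored decomposition in the spirit of \cite{KSWW}.

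Section 2 collects the tools. Section 3 proves Theorem \ref{near} and lowers the exponent for all matrices. Section 4 deals with the dependence on $M$ and completes the proof of Theorem \ref{main}.

\section{Background}

Arithmetic, comparisons, elementary functions and drawing a uniform random number each cost one unit. As in \cite{MY}, diagonalizing an $M\times M$ Hermitian matrix is counted as $O(M^3)$. We do not study bit complexity. Taking medians of real and imaginary parts over $O(\log(1/p))$ runs reduces a failure probability of $1/4$ to $p$, and multiplies the error by at most $\sqrt2$.

We write $L=\ln(1/\eps)$ and denote expectation by $\langle\cdot\rangle$. The Euclidean, Frobenius and nuclear norms are $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. A \emph{contraction} is a matrix of operator norm at most one. The unit circle $\T$ carries the uniform probability measure. The diagonal matrices of vectors $w,z$ are $W,Z$.

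\subsection{Gaussian fields and generating functions}

For multi-indices $s,t$, let $X[s,t]$ repeat row $i$ of $X$ exactly $s_i$ times and column $k$ exactly $t_k$ times. Its permanent is taken to be zero if $|s|\ne|t|$, where $|s|=\sum_i|s_i|$. Let $h$ be a standard complex Gaussian vector. If $\varphi$ is linear in $h$, $\psi$ is linear in $\bar h$, and $\langle\varphi_i\psi_k\rangle=X_{ik}$, then Wick's theorem \cite{J} gives
\begin{equation}\label{wick}
\langle\varphi^s\psi^t\rangle=\perm X[s,t].
\end{equation}
We also use two classical identities:
\begin{equation}\label{macmahon}
\frac1{\det(I-WX)}=\sum_s\frac{\perm X[s,s]}{s!}w^s,\qquad
\frac1{\det(I-XX^*)}=\sum_{s,t}\frac{|\perm X[s,t]|^2}{s!\,t!}.
\end{equation}
The first is MacMahon's master theorem, valid for small $w$. The second holds for $\|X\|<1$, and sums the squared Frobenius norms of the symmetric powers of $X$.

\subsection{The Glynn estimator}

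For $x$ uniform on $\T^M$, the estimator
\[
\Gl_x(A)=\prod_i\bar x_i(Ax)_i
\]
has mean $\perm(A)$ \cite{G,AH}.

A contraction has at most one entry of modulus greater than $1/\sqrt2$ in each row and each column. Call it \emph{normalized} if all such entries lie on the diagonal and the diagonal is nonnegative. Permuting columns and multiplying rows by phases normalizes any contraction in time $O(M^2)$, and changes its permanent by a known phase. For a contraction with nonnegative diagonal we put
\[
E=A-I,\qquad \rho_i=1-A_{ii},\qquad \lambda=\sum_i\rho_i.
\]
Since $|Ee_i|^2=|Ae_i|^2-2A_{ii}+1$, and likewise for rows,
\begin{equation}\label{rows}
|Ee_i|^2,\ |E^*e_i|^2\le2\rho_i,\qquad \|E\|_F^2\le2\lambda,\qquad \|E\|\le2.
\end{equation}

Decay of the following form was conjectured for the permanent in \cite[Conjecture 1]{BD}. We use the tools of that paper, applied to a different Lipschitz function.

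\begin{lemma}\label{variance}
A normalized contraction satisfies $\langle|\Gl_x(A)|^2\rangle\le3e^{-\lambda/1000}$.
\end{lemma}

\begin{proof}
Let $f(x)$ be the distance from $(Ax,(I-A^*A)^{1/2}x)$ to $\T^M\times\{0\}$. This function is $1$-Lipschitz, and on $\T^M$ it satisfies $f(x)^2=2\sum_i(1-|(Ax)_i|)$. From $t\le e^{t-1}$ we get $|\Gl_x(A)|^2\le e^{-f(x)^2}$.

The inequality of K\"onig, Sch\"utt and Tomczak-Jaegermann (\cite{KST}; see \cite[Theorem 4]{BD}) gives, for every $a\in\C^M$,
\[
\Big\langle\Big|\sum_ka_kx_k\Big|\Big\rangle\le\frac{\sqrt\pi}2|a|+\Big(1-\frac{\sqrt\pi}2\Big)\max_k|a_k|.
\]
Normalization gives $1-\max_k|A_{ik}|\ge(1-1/\sqrt2)\rho_i$. Hence
\[
\langle f^2\rangle\ge2(1-\sqrt\pi/2)(1-1/\sqrt2)\lambda\ge\lambda/16.
\]
Composing the normal distribution function with $t\mapsto e^{2\pi\mathrm it}$ represents $x$ as a $\sqrt{2\pi}$-Lipschitz image of a real standard Gaussian vector. Put $\mu=\langle f\rangle$. The Gaussian Poincar\'e and concentration inequalities give $\mu^2\ge\lambda/16-2\pi$ and $\Pr(f\le\mu/2)\le e^{-\mu^2/(16\pi)}$. Therefore
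\[
\langle e^{-f^2}\rangle\le e^{-\mu^2/4}+e^{-\mu^2/(16\pi)}\le2e^{1/8}e^{-\lambda/(256\pi)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{perturb}
If $B$ is a contraction and $\|X\|_1\le1/6$, then $\langle|\Gl_x(B+X)|^2\rangle\le2$.
\end{lemma}

\begin{proof}
The Hermitian matrix $B^*X+X^*B+X^*X$ has nuclear norm at most $1/2$. So there are unit vectors $v_j$ and numbers $q_j\ge0$ with $\sum_jq_j\le1/2$ such that
\[
|\Gl_x(B+X)|^2\le\exp\big(|(B+X)x|^2-|x|^2\big)\le\exp\Big(\sum_jq_j|v_j^*x|^2\Big).
\]
For a unit vector $v$ we have $\langle|v^*x|^{2k}\rangle=\sum_{|s|=k}(k!/s!)^2|v^s|^2\le k!$, and so $\langle e^{|v^*x|^2/2}\rangle\le2$. Convexity of the exponential finishes the proof.
\end{proof}

\subsection{Random lattice rules}

For a continuous function $f$ on $\T^M$ put
\[
\|f\|_{\cW}=\sum_{s\in\mathbb Z^M}2^{|s|}|\widehat f(s)|.
\]
The functions of finite norm form a Banach algebra; in particular $\|fg\|_{\cW}\le\|f\|_{\cW}\|g\|_{\cW}$.

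\begin{lemma}\label{lattice}
If $p$ is prime and $b$ is uniform in $\{0,\dots,p-1\}^M$, then
\[
\bigg\langle\bigg|\frac1p\sum_{j=0}^{p-1}f\big(e^{2\pi\mathrm ijb_1/p},\dots,e^{2\pi\mathrm ijb_M/p}\big)-\int_{\T^M}f\bigg|\bigg\rangle\le\frac{\|f\|_{\cW}}p.
\]
\end{lemma}

\begin{proof}
The error is the sum of $\widehat f(s)$ over all $s\ne0$ with $s\cdot b\equiv0\pmod p$. If $s\notin p\mathbb Z^M$, this congruence has probability $1/p$. If $s\in p\mathbb Z^M\setminus\{0\}$, then $2^{|s|}/p\ge1$.
\end{proof}

\section{The Algorithm and Analysis}

Until the last proposition of this section, $A$ is a contraction with nonnegative diagonal. We construct a computable function on $\T^M$ whose integral is close to $\perm(A)$ and whose $\cW$-norm is $e^{O(\lambda)}$, independently of $M$ and $\eps$.

\subsection{Splitting the matrix}

\begin{lemma}\label{split}
Let $\sigma=10^{-9}$. In time $O(M^4)$ one can find a decomposition
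\[
E=D+X+E_1,\qquad X=\sum_{\alpha\in\cA}X_\alpha,
\]
sets $I_\alpha\subseteq[M]$, and weights $\theta_\alpha>0$ with $\sum_{\alpha\in\cA}\theta_\alpha\le1$, such that:
\begin{enumerate}
\item[(a)] $D$ is diagonal and $|D_{ii}|\le\min(\rho_i,\sigma)$;
\item[(b)] $X_\alpha$ is supported on $I_\alpha\times I_\alpha^c$, $\|X_\alpha\|\le\sigma\theta_\alpha$, and $\sum_\alpha\|X_\alpha\|_F^2/\theta_\alpha^2=O(\lambda)$;
\item[(c)] $\rank E_1=O(\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D$ consist of the diagonal entries $E_{ii}=-\rho_i$ with $\rho_i\le\sigma$. At most $\lambda/\sigma$ diagonal entries are left over.

Give the pair $\{i,k\}$, $i\neq k$, the weight $|E_{ik}|^2+|E_{ki}|^2$, and start with the single block $[M]$. At stage $t=1,2,\dots$, cut each block of size at least two into nonempty left and right parts, separating at least half of its internal weight. To do this, put two elements on opposite sides and place the others greedily. The process ends within $M$ stages. By \eqref{rows}, the weight separated at stage $t$ is at most $2^{2-t}\lambda$.

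Stage $t$ contributes two labels $\alpha$. For the first, $I_\alpha$ is the union of the left parts, and $\widetilde E_\alpha$ keeps the entries $E_{ik}$ with $i$ in the left part and $k$ in the right part of the same block. For the second, exchange left and right. The matrices $\widetilde E_\alpha$ sum to the off-diagonal part of $E$. With $\theta_\alpha=2^{-t/4}/11$ we have
\[
\sum_\alpha\theta_\alpha\le\frac{2}{11(2^{1/4}-1)}<1,\qquad
\sum_\alpha\frac{\|\widetilde E_\alpha\|_F^2}{\theta_\alpha^2}\le484\lambda\sum_{t\ge1}2^{-t/2}=O(\lambda).
\]
Obtain $X_\alpha$ by deleting from the singular value decomposition of $\widetilde E_\alpha$ all terms with singular value above $\sigma\theta_\alpha$. The support stays inside $I_\alpha\times I_\alpha^c$. The total number of deleted terms is at most $\sum_\alpha\|\widetilde E_\alpha\|_F^2/(\sigma\theta_\alpha)^2=O(\lambda)$. These terms and the leftover diagonal entries form $E_1$.
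\end{proof}

\subsection{A Gaussian field for the small part}

Take independent standard complex Gaussian vectors $h^\alpha\in\C^M$. Let $\varphi^\alpha=X_\alpha h^\alpha$, and let $\psi^\alpha$ equal $\overline{h^\alpha}$ on $I_\alpha^c$ and zero on $I_\alpha$. Then
\begin{equation}\label{disjoint}
\langle\varphi^\alpha_i\psi^\alpha_k\rangle=(X_\alpha)_{ik},\qquad \varphi_i^\alpha\psi_i^\alpha=0.
\end{equation}
Put $\varphi=\sum_{\alpha\in\cA}\varphi^\alpha$ and $\psi=\sum_{\alpha\in\cA}\psi^\alpha$. For fixed $a,b\in\C^M$ put
\[
q_i=\varphi_i\psi_i+a_i\psi_i+\varphi_ib_i.
\]
The Gaussian integral $\langle e^{h^*Uh+h^*a'+b'^Th}\rangle=\det(I-U)^{-1}e^{b'^T(I-U)^{-1}a'}$, valid for $\|U\|<1$, shows that for small $w$ the expectation $\langle\exp\sum_iw_iq_i\rangle$ equals
\begin{equation}\label{Q}
Q(w;a,b)=\frac{\exp\big(b^TWX(I-WX)^{-1}Wa\big)}{\det(I-WX)}.
\end{equation}
This function is holomorphic for $\max_i|w_i|<1/\sigma$. Its Taylor coefficients are $Q_s=\langle q^s\rangle/s!$.

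\begin{lemma}\label{ellone}
With $R=1000$,
\[
\sum_s|Q_s|R^{|s|}\le\exp\Big(O(\lambda)+\frac{|a|^2+|b|^2}{200}\Big).
\]
\end{lemma}

\begin{proof}
Adjoin a label $0$ with $\varphi^0=a$, $\psi^0=b$ and $\theta_0=100R$. By \eqref{disjoint},
\[
q_i=\sum_{\alpha\ne\beta}\varphi_i^\alpha\psi_i^\beta,\qquad\alpha,\beta\in\cA\cup\{0\}.
\]
Expand $\exp\sum_iw_iq_i$ using one multi-index $s^{\alpha\beta}$ for each ordered pair $\alpha\ne\beta$. By independence and the triangle inequality, the sum in the lemma is at most $\sum_{(s^{\alpha\beta})}\prod_\alpha f_\alpha$, where
\[
f_\alpha=\Big|\Big\langle(\varphi^\alpha)^{\sum_\beta s^{\alpha\beta}}(\psi^\alpha)^{\sum_\beta s^{\beta\alpha}}\Big\rangle\Big|
\prod_{\beta\ne\alpha}\frac{(R\theta_\beta/\theta_\alpha)^{(|s^{\alpha\beta}|+|s^{\beta\alpha}|)/2}}{\sqrt{s^{\alpha\beta}!\,s^{\beta\alpha}!}}.
\]
The ratios of weights cancel in the product over $\alpha$.

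Each summation variable $s^{\alpha\beta}$ occurs in exactly two factors, $f_\alpha$ and $f_\beta$. Applying Cauchy--Schwarz to one variable at a time gives
\[
\sum\prod_\alpha f_\alpha\le\prod_\alpha\Big(\sum f_\alpha^2\Big)^{1/2},
\]
where each sum on the right runs over the arguments of $f_\alpha$. This is a case of Finner's inequality \cite{F}. Put $\kappa_\alpha=\sum_{\beta\ne\alpha}R\theta_\beta/\theta_\alpha$. By the multinomial theorem,
\[
\sum f_\alpha^2=\sum_{s,t}\frac{\kappa_\alpha^{|s|+|t|}}{s!\,t!}\big|\langle(\varphi^\alpha)^s(\psi^\alpha)^t\rangle\big|^2.
\]
For $\alpha=0$ this equals $\exp(\kappa_0(|a|^2+|b|^2))$, and $\kappa_0\le1/100$. For $\alpha\in\cA$ we have $\kappa_\alpha\le2\cdot10^8/\theta_\alpha$, so $\kappa_\alpha\|X_\alpha\|\le1/5$. By \eqref{wick} and \eqref{macmahon},
\[
\sum f_\alpha^2=\det(I-\kappa_\alpha^2X_\alpha X_\alpha^*)^{-1}\le\exp(2\kappa_\alpha^2\|X_\alpha\|_F^2).
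\]
These exponents sum to $O(\lambda)$ by Lemma \ref{split}(b).
\end{proof}

\subsection{A periodic estimator}

For $\omega\in\T$ let
\[
\xi(\omega)=\sum_{k\ge1}\frac{(-k)^{k-1}}{k!}\Big(\frac\omega{400}\Big)^k.
\]
This is the Lambert function at $\omega/400$, that is, the small solution of $\xi e^\xi=\omega/400$. Set
\[
w(\omega)=\frac1{\xi(\omega)}=400\,\omega^{-1}e^{\xi(\omega)},\qquad c(\omega)=\frac1{1+\xi(\omega)}.
\]
From $k^{k-1}/k!\le e^{k-1}$ we get $\|\xi\|_{\cW}\le1/190$, and hence
\begin{equation}\label{wc}
\|w\|_{\cW}\le R,\qquad\|c-1\|_{\cW}\le1/100.
\end{equation}
The curve $\xi(\omega)$ winds once around zero, and $d\omega/\omega=(1+\xi)\,d\xi/\xi$. Taking residues gives, for integers $k\ge0$,
\begin{equation}\label{moments}
\int_\T w^k=\mathbf 1_{k\in\{0,1\}},\qquad\int_\T cw^k=\mathbf 1_{k=0}.
\end{equation}
Thus integration extracts the multilinear part of a power series in $w$.

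Let $v$ be a standard complex Gaussian vector in $(\ker E_1)^\perp$, independent of the $h^\alpha$. This space has dimension $r=O(\lambda)$. For $\omega\in\T^M$ write $w_i=w(\omega_i)$ and $c_i=c(\omega_i)$. For $\zeta\in\C$ define
\begin{equation}\label{F}
F_{v,\zeta}(\omega)=Q(w;a,b)\prod_{i=1}^M(1+c_it_i),\qquad
a=\zeta E_1v,\quad b=\zeta\bar v,\quad t_i=D_{ii}+a_ib_i.
\end{equation}

\begin{proposition}\label{periodic}
We have $\langle\int_{\T^M}F_{v,1}\rangle=\perm(A)$. Moreover, for an absolute constant $K_1$,
\[
\|F_{v,1}\|_{\cW}\le e^{K_1\lambda+0.9|v|^2},\qquad
\|F_{v,\zeta}\|_{\cW}\le e^{K_1\lambda+9|v|^2}\quad(|\zeta|\le2).
\]
\end{proposition}

\begin{proof}
Fix $v$ and take $\zeta=1$. By Lemma \ref{ellone} we may integrate the series for $Q$ term by term. Then \eqref{moments} gives
\[
\int F_{v,1}=\sum_{S\subseteq[M]}\Big\langle\prod_{i\in S}q_i\Big\rangle\prod_{i\notin S}(1+t_i)
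=\Big\langle\prod_i\big(1+D_{ii}+(\varphi_i+a_i)(\psi_i+b_i)\big)\Big\rangle,
\]
with expectation over the $h^\alpha$. When $v$ is random too, $\langle(\varphi_i+a_i)(\psi_k+b_k)\rangle=(X+E_1)_{ik}$. By \eqref{wick}, the mean is
\[
\sum_S\perm\big((X+E_1)_{SS}\big)\prod_{i\notin S}(1+D_{ii})=\perm(I+D+X+E_1)=\perm(A).
\]

For the norm bounds, \eqref{wc} and Lemma \ref{ellone} give
\begin{equation}\label{Fnorm}
\|F_{v,\zeta}\|_{\cW}\le e^{O(\lambda)+(|a|^2+|b|^2)/200}\prod_i\Big(|1+t_i|+\frac{|t_i|}{100}\Big).
\end{equation}
Since $\|E_1\|\le2+2\sigma\le2.1$, we have
\[
\sum_i|a_ib_i|\le2.1|\zeta|^2|v|^2,\qquad \frac{|a|^2+|b|^2}{200}\le0.03|\zeta|^2|v|^2.
\]
Bounding the $i$th factor in \eqref{Fnorm} by $e^{1.01|t_i|}$ proves the estimate for $|\zeta|\le2$.

For $\zeta=1$ we need a coefficient of $|v|^2$ below $1$, and here we use that $A$ is a contraction. For $u,u'\ge0$ and $s=u^2/2+u'^2/4$,
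\[
|1-u^2|+uu'\le e^s.
\]
Indeed, if $u\le1$ the left side is at most $1+u'^2/4$. If $u\ge1$ it is at most $\frac32u^2+\frac12u'^2-1\le3s-1\le e^s$. Now let $y=v+E_1v=(A-D-X)v$, so that $|y|\le(1+2\sigma)|v|$. Since $1+a_ib_i=1-|v_i|^2+y_i\bar v_i$, the $i$th factor in \eqref{Fnorm} is at most
\[
|1+a_ib_i|+2\rho_i+\frac{|a_ib_i|}{100}\le\exp\Big(\frac{|v_i|^2}2+\frac{|y_i|^2}4+2\rho_i+\frac{|a_ib_i|}{100}\Big).
\]
The total coefficient of $|v|^2$ is at most $\frac12+\frac14(1+2\sigma)^2+0.021+0.03<0.9$.
\end{proof}

\subsection{Integrating the estimator}

\begin{proof}[Proof of Theorem \ref{near}]
Write $F_{v,\zeta}=\sum_j\zeta^jF_v^{(j)}$. In orthonormal coordinates $g\in\C^r$ for $v$, the coefficient $F_v^{(j)}(\omega)$ is a homogeneous polynomial of degree $j$ in $(g,\bar g)$. Put
\[
T_0=20(K_1\lambda+3r+L+2),\qquad k=\lceil2(K_1\lambda+9T_0+L+2)\rceil=O(1+L+\lambda),
\]
and define
\[
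\Psi(\omega)=\Big\langle\mathbf 1_{|v|^2\le T_0}\sum_{j\le k}F_v^{(j)}(\omega)\Big\rangle.
\]
Recall that $\langle e^{u|v|^2}\rangle=(1-u)^{-r}$ for $u<1$. Proposition \ref{periodic} gives
\[
\big\langle\mathbf 1_{|v|^2>T_0}\|F_{v,1}\|_{\cW}\big\rangle\le e^{K_1\lambda-T_0/20}\,20^r\le\eps/4.
\]
For $|v|^2\le T_0$, Cauchy's estimate on $|\zeta|=2$ gives
\[
\sum_{j>k}\|F_v^{(j)}\|_{\cW}\le2^{-k}e^{K_1\lambda+9T_0}\le\eps/4.
\]
Consequently
\[
\Big|\int\Psi-\perm(A)\Big|\le\frac\eps2,\qquad\|\Psi\|_{\cW}\le B_0:=10^re^{K_1\lambda}+1.
\]
The algorithm is as follows.
\begin{enumerate}
\item Compute the decomposition of Lemma \ref{split}.
\item Find the least prime $p\ge8B_0/\eps$ by sieving.
\item Output the average of $\Psi$ over the random lattice of Lemma \ref{lattice}.
\end{enumerate}
By Markov's inequality, the error is at most $\eps$ with probability at least $3/4$.

It remains to evaluate $\Psi$ at a point $\omega$. After $O(M^3)$ operations, \eqref{Q} and \eqref{F} express $F_{v,1}(\omega)$ as a constant times the exponential of a quadratic form in $(g,\bar g)$ times $M$ quadratic polynomials. Its terms of degree at most $k$ are found with $O(M+k)$ multiplications of truncated polynomials. Each such polynomial has
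\[
\binom{k+2r}{2r}\le(1-u)^{-k}u^{-2r}
\]
coefficients, where $u\in(0,1)$ is arbitrary. For $u$ small in terms of $\gamma$, this is $O_\gamma(e^{O_\gamma(\lambda)}\eps^{-\gamma/4})$. We integrate the monomials using
\[
\big\langle\mathbf 1_{|g|^2\le T_0}\,g^s\bar g^t\big\rangle=\mathbf 1_{s=t}\,s!\Big(1-e^{-T_0}\sum_{0\le j<|s|+r}\frac{T_0^j}{j!}\Big).
\]

The numbers $\xi(\omega_i)$ need not be exact. As a function of $(\xi_1,\dots,\xi_M)$, the expression $\Psi$ is holomorphic on $1/1000<|\xi_i|<1/200$. There $|w_i|\le R$ and $|c_i-1|\le1/100$, so the estimates above bound it by $B_0$. The values $\xi(\omega_i)$ stay a constant distance from the boundary. By Cauchy's estimate, $O(\log(MB_0/\eps))$ terms of the series for $\xi$ give $\Psi$ within $\eps$. We absorb this extra error by running the procedure with $\eps/2$.

Each of the $p=O(e^{O(\lambda)}/\eps)$ evaluations thus costs $O_\gamma(M^3e^{O_\gamma(\lambda)}\eps^{-\gamma})$, which proves the theorem.
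\end{proof}

\begin{proposition}\label{exponent}
There is an absolute constant $\delta_0\in(0,1/2)$ such that the permanent of any $M\times M$ contraction can be estimated within $\eps$, with probability at least $3/4$, in time $O(M^4\eps^{-2+\delta_0})$.
\end{proposition}

\begin{proof}
Normalize $A$, and let $K\ge1$ be the constant of Theorem \ref{near} for $\gamma=1/4$. If $\lambda\le L/(4K)$, that theorem gives time $O(M^4\eps^{-3/2})$. Otherwise Lemma \ref{variance} bounds the variance of $\Gl_x(A)$ by $3\eps^{\delta_0}$, where $\delta_0=1/(4000K)$. By Chebyshev's inequality, $O(\eps^{-2+\delta_0})$ samples then suffice.
\end{proof}

\section{Reducing the Dimension}

Let $A$ be a normalized contraction. We assume that $L$ exceeds a large absolute constant, since otherwise Theorem \ref{gurvits} takes time $O(M^2)$. All $o(1)$ terms refer to $\eps\to0$ and are uniform in $A$ and $M$.

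If $\lambda>3000L$, Lemma \ref{variance} gives $|\perm(A)|\le\eps$, and we output zero. So assume $\lambda\le3000L$. By \eqref{rows}, indices with $\rho_i=0$ can be deleted. Order the others so that $\rho_1\ge\rho_2\ge\cdots>0$, and put
\[
\tau=L^{-60},\qquad H=\{i:\rho_i>\tau\},\qquad V=[M]\setminus H,\qquad\rho_S=\prod_{i\in S}\rho_i.
\]
Then $|H|\le3000L^{61}$.

\subsection{Expansion around a determinant}

Let $\Phi(w)=\det(I-WE)^{-1}$. Define three functionals acting on the variable $w_i$:
\[
\Lambda_if=f(0)+f'(0),\qquad\Gamma_if=f(1),\qquad\Delta_i=\Lambda_i-\Gamma_i.
\]
A set as a subscript denotes the product over its elements. By \eqref{macmahon},
\[
\Lambda_{[M]}\Phi=\sum_S\perm(E_{SS})=\perm(A).
\]
We will replace $\Lambda_i$ by $\Gamma_i$ for $i\in V$. The corrections are small because $\Delta_i$ annihilates affine functions.

For $P\subseteq[M]$, write $1_P$ for both the indicator vector and its diagonal matrix. Put $U=P^c$ and
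\[
d_P=\det(2I-A_{PP}),\qquad G^P=E(I-1_PE)^{-1},\qquad B^P=I+G^P_{UU}.
\]

\begin{lemma}\label{schur}
We have $|d_P|\ge1$, and $B^P$ is a contraction. Row $i$ and column $i$ of $G^P$ have squared norms at most $18\rho_i$, and
\[
|G^P_{ik}|\le|E_{ik}|+2\sqrt{\rho_i\rho_k},\qquad\Phi(1_P+z)=\frac1{d_P\det(I-ZG^P)}.
\]
\end{lemma}

\begin{proof}
All singular values of $2I-A_{PP}=I-E_{PP}$ are at least one. Hence $|d_P|\ge1$, and
\begin{equation}\label{resolvent}
G^P=E+E_{[M],P}\,(2I-A_{PP})^{-1}E_{P,[M]}.
\end{equation}
The bounds on entries, rows and columns now follow from \eqref{rows}. The formula for $\Phi$ follows from $I-(1_P+Z)E=(I-ZG^P)(I-1_PE)$.

Given $x_U$, set $x_P=(2I-A_{PP})^{-1}A_{PU}x_U$. Then $A(x_U,x_P)=(B^Px_U,2x_P)$. So $|B^Px_U|^2+4|x_P|^2\le|x_U|^2+|x_P|^2$, and $B^P$ is a contraction.
\end{proof}

In particular $\Phi$ is holomorphic near every point of $\{0,1\}^M$, so the functionals can be applied to it in any combination.

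Let $S\subseteq P\subseteq V$ and write $G=G^P$. For $z\in\C^S$ and $x\in\T^U$, define
\[
X(z)=G_{US}(I-ZG_{SS})^{-1}ZG_{SU},\qquad
Y(z,x)=\frac{\Gl_x(B^P+X(z))}{d_P\det(I-ZG_{SS})}.
\]
Let $Y_{S,P}(x)=\Delta_SY(\cdot,x)$, where the functionals act in the variables $w_i=1+z_i$. Set $w_i=1$ on $P\setminus S$. Then Lemma \ref{schur} and the Schur determinant formula give
\[
\Phi(w)^{-1}=d_P\det(I-ZG_{SS})\det\big(I-W_U(G_{UU}+X(z))\big).
\]
The functional $\Lambda_U$ turns the reciprocal of the last determinant into $\perm(B^P+X(z))$. Therefore
\begin{equation}\label{meanY}
\langle Y_{S,P}\rangle=\Delta_S\Gamma_{P\setminus S}\Lambda_U\Phi.
\end{equation}

\begin{lemma}\label{corrections}
There are numbers $\beta_S$, for $S\subseteq V$ with $|S|\le L$, such that $\langle|Y_{S,P}|^2\rangle\le\beta_S$ whenever $S\subseteq P\subseteq V$, and
\[
\sum_{|S|=j}\beta_S\,\rho_S^{-5/4}\le36L^{-4j}\qquad(0\le j\le L).
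\]
\end{lemma}

\begin{proof}
Put $m_{ik}=|E_{ik}|+|E_{ki}|+2\sqrt{\rho_i\rho_k}$. By \eqref{rows},
\begin{equation}\label{m}
m_{ik}\le5\sqrt{\rho_i},\qquad\sum_im_{ik}^2\le12(1+\lambda)\rho_k.
\end{equation}
For $i\in S$ define
\[
b_i=\rho_i^{5/8}+\max_{k\in S,\,k<i}m_{ik}^2\rho_k^{-5/8},\qquad R_i=\frac1{L^2b_i},
\]
where an empty maximum is zero. Since $\rho_k\ge\rho_i$ for $k<i$, we have $3\rho_i\le b_i\le26\tau^{3/8}$, and so $R_i\ge2$. Also $b_ib_k\ge m_{ik}^2$ for $k<i$, and $|G_{ii}|\le3\rho_i$. Thus $|G_{ik}|\le\sqrt{b_ib_k}$ for all $i,k\in S$.

Let $\mathbf R=\mathrm{diag}(R_i)$ and $\widetilde G=\mathbf R^{1/2}G_{SS}\mathbf R^{1/2}$. The entries of $\widetilde G$ have modulus at most $L^{-2}$, so $\|\widetilde G\|\le1/L$. Suppose $|z_i|\le R_i$ for all $i$, and write $Z=\mathbf R\Theta$ with $\|\Theta\|\le1$. Then
\[
|\det(I-ZG_{SS})|=|\det(I-\Theta\widetilde G)|\ge(1-1/L)^L\ge1/4.
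\]
Moreover $X(z)=G_{US}\mathbf R^{1/2}(I-\Theta\widetilde G)^{-1}\Theta\mathbf R^{1/2}G_{SU}$, so
\[
\|X(z)\|_1\le2\|G_{US}\mathbf R^{1/2}\|_F\|\mathbf R^{1/2}G_{SU}\|_F\le36\sum_{i\in S}\rho_iR_i\le\frac{12}L\le\frac16.
\]
By Lemma \ref{perturb}, $\langle|Y(z,x)|^2\rangle\le36$ throughout this polydisc. Hence the coefficient of $z^s$ in $Y$ has root mean square at most $6\prod_iR_i^{-s_i}$.

The functional $\Delta_i$ sends $1$ and $z_i$ to zero. For $k\ge2$ it sends $z_i^k$ to a number of modulus $k-1$. Since $\sum_{k\ge2}(k-1)R_i^{-k}=(R_i-1)^{-2}\le4R_i^{-2}$, we may take
\[
\beta_S=36\prod_{i\in S}16L^8b_i^4,
\]
which does not depend on $P$.

Each $b_i$ depends only on the elements of $S$ up to $i$. Fix the set $S'$ of the first $j-1$ elements and sum over the last element $i$. By \eqref{m} and $\rho_i\le\rho_k\le\tau$,
\begin{align*}
\sum_i16L^8b_i^4\rho_i^{-5/4}
&\le128L^8\Big(\sum_i\rho_i^{5/4}+5^6\sum_{k\in S'}\sum_im_{ik}^2\rho_i^{7/4}\rho_k^{-5/2}\Big)\\
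&\le128L^8\Big(\lambda\tau^{1/4}+12\cdot5^6(1+\lambda)\sum_{k\in S'}\rho_k^{1/4}\Big)=O(L^{10}\tau^{1/4}).
\end{align*}
This is $O(L^{-5})$, hence at most $L^{-4}$. Induction on $j$ completes the proof.
\end{proof}

Let $J=\lceil2L/\ln L\rceil\le L$. Expand $\Lambda_V=\prod_{i\in V}(\Gamma_i+\Delta_i)$, and group the subsets of size at least $J$ by their first $J$ elements. With $P(S)=\{i\in V:i\le\max S\}$, equation \eqref{meanY} gives
\[
\perm(A)=\sum_{|S|<J}\langle Y_{S,V}\rangle+\sum_{|S|=J}\langle Y_{S,P(S)}\rangle,
\]
where $S$ ranges over subsets of $V$. We have $\sum_{|S|=J}\rho_S^{5/4}\le\lambda^J\le L^{2J}$. So Cauchy--Schwarz and Lemma \ref{corrections} yield
\begin{equation}\label{truncate}
\Big|\perm(A)-\sum_{|S|<J}\langle Y_{S,V}\rangle\Big|\le6L^{-J}\le6\eps^2\le\frac\eps4.
\end{equation}

\subsection{Estimating the corrections}

Put $\lambda_V=\sum_{i\in V}\rho_i$ and $\Omega=\sum_{0\le j<J}\lambda_V^j/j!$. Then
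\[
\sum_{|S|<J}\rho_S\le\Omega\le(3000eL/J)^J=\eps^{-o(1)},\qquad2^J=\eps^{-o(1)}.
\]
Let $\eta=\eps^{\delta_0/4}$. Among the sets $S\subseteq V$ with $|S|<J$, those with $\rho_S\ge\eta$ form the \emph{head}, and the others form the \emph{tail}. From now on $G=G^V$.

\begin{proposition}\label{kernel}
Suppose $d_V$ and the entries of $G$ can be read at unit cost. After $O(M)$ preparation, one can estimate $\perm(A)$ within $3\eps/4$, with probability at least $9/10$, in time $\eps^{-2+\delta_0/16-o(1)}$.
\end{proposition}

\begin{proof}
\emph{The head.} There are at most $\Omega/\eta$ sets in the head. They are closed under taking subsets and the $\rho_i$ are sorted, so depth-first search lists them with $O(J)$ work per set. For each of them, \eqref{meanY} gives
\[
\langle Y_{S,V}\rangle=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\Gamma_{V\setminus T}\Lambda_{H\cup T}\Phi
=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\frac{\perm(B^{V\setminus T})}{d_{V\setminus T}}.
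\]
The identity $I-1_{V\setminus T}E=(I+1_TG)(I-1_VE)$ gives, with $U=H\cup T$,
\begin{equation}\label{update}
d_{V\setminus T}=d_V\det(I+G_{TT}),\qquad
B^{V\setminus T}=I+G_{UU}-G_{UT}(I+G_{TT})^{-1}G_{TU}.
\end{equation}
These are computable in time $L^{O(1)}$. So the head is a linear combination of at most $n_0=2^J\Omega/\eta$ permanents of contractions of size $L^{O(1)}$, with coefficients of modulus at most one. Use Proposition \ref{exponent} to estimate each within $\eps/(4n_0)$, with failure probability at most $1/(20n_0)$. The total time is
\[
L^{O(1)}n_0(n_0/\eps)^{2-\delta_0}\le\eps^{-2+\delta_0/4-o(1)}.
\]

\emph{The tail.} Draw $j\in\{0,\dots,J-1\}$ with probability $\lambda_V^j/(j!\,\Omega)$. Then draw $j$ independent indices from $V$ with probabilities $\rho_i/\lambda_V$. An alias table, built in time $O(M)$, makes each draw cost $O(1)$. A given set $S$ with $|S|<J$ is obtained, without repetitions, with probability $\rho_S/\Omega$.

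If the indices are distinct and form a tail set $S$, draw $x$ uniformly from $\T^H$ and return $\Omega Y_{S,V}(x)/\rho_S$. Otherwise return zero. The mean of this variable is the tail sum. By Lemma \ref{corrections}, its second moment is at most
\[
\Omega\sum_{S\text{ in the tail}}\frac{\beta_S}{\rho_S}\le\Omega\eta^{1/4}\sum_{|S|<J}\beta_S\rho_S^{-5/4}\le40\,\Omega\eta^{1/4}.
\]
Thus $O(\Omega\eta^{1/4}\eps^{-2})=\eps^{-2+\delta_0/16-o(1)}$ samples give error at most $\eps/4$ with probability at least $19/20$.

A sample depends only on $d_V$ and the submatrix of $G$ on $H\cup S$. To compute it, expand $\Delta_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\Lambda_T\Gamma_{S\setminus T}$. For each $T$, substitute $z_i=w_i-1$ on $T$ and $z_i=0$ on $S\setminus T$. Evaluate $Y(z,x)$ in the algebra $\C[w_i:i\in T]/(w_i^2:i\in T)$ and add its coefficients. The entries of $G_{SS}$ are $O(\sqrt\tau)$, so the constant term of $I-ZG_{SS}$ is diagonally dominant, and Gaussian elimination works in this algebra. One sample therefore costs $2^{O(J)}L^{O(1)}=\eps^{-o(1)}$.

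Adding the two estimates and using \eqref{truncate} proves the proposition.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{main}]
If some $C_{ii}$ is zero, then $A$ has a zero row or column and $\perm(A)=0$. Otherwise $C\succeq0$ implies that $D_1^{-1/2}AD_2^{-1/2}$ is a contraction, with permanent $\perm(A)(\prod_iC_{ii})^{-1/2}$. It therefore suffices to treat a normalized contraction under the assumptions of this section. Set $\delta=\delta_0/20$.

\emph{The first bound.} Compute $d_V$ and $G$ in time $O(M^3)$ and apply Proposition \ref{kernel}. The total is $O(M^3+\eps^{-2+\delta})$. If only $A$ is given, compute $\|A\|$ in time $O(M^3)$ and use $D_1=D_2=\|A\|I$.

\emph{The second bound.} We approximate the entries of $G$ on demand and estimate $d_V$ separately.

In \eqref{resolvent} we have $(2I-A_{VV})^{-1}=\sum_{j\ge0}2^{-j-1}A_{VV}^j$. So, for any constant $K_2$, an entry of $G$ can be found within $\exp(-L^{K_2})$ in time $M^2L^{O(1)}$. This accuracy is enough when $K_2$ is large. To see this, move every entry of $G$ on $H\cup S$ by at most $L^{-3}$, and take $|z_i|\le2$. Then $\|ZG_{SS}\|\le1/2$ still holds. Hence $Y(z,x)$, $Y_{S,V}(x)$, the matrices in \eqref{update}, their permanents, and $1/d_{V\setminus T}$ are holomorphic in these entries and bounded by $\exp(L^{O(1)})$. By Cauchy's estimate, their Lipschitz constants near $G$ are also $\exp(L^{O(1)})$. Each computed matrix $B^{V\setminus T}$ becomes a contraction after division by $1+\exp(-L^{K_2}/2)$. For large $K_2$, all these changes add at most $\eps/8$ to the error. The running time is $M^2\eps^{-2+\delta_0/16-o(1)}$.

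The estimate in Proposition \ref{kernel} uses $d_V$ only as an overall divisor, and has modulus at most $2$ when it succeeds. It is therefore enough to find a logarithm of $d_V$ within $\eps/40$. Let $A'=A_{VV}$, $E'=A'-I$, and
\[
f(z)=\frac{\ln(2-z)+z-1}{(z-1)^2},
\]
which is holomorphic for $|z|<2$. Then
\[
\ln d_V=-\tr E'+\tr(E'f(A')E').
\]
Replace $f$ by its Taylor polynomial $\tilde f$ at zero, of degree $O(L)$. As $\|E'\|_F^2=O(L)$, this changes the trace by at most $\eps/100$. Also $\|\tilde f(A')\|\le K_3$ for an absolute constant $K_3$. Write $E'\tilde f(A')E'=H_1+\mathrm iH_2$ with $H_1,H_2$ Hermitian. Since $|x^*H_jx|\le K_3|E'^*x||E'x|$, the matrices
\[
H_j+K_3(E'E'^*+E'^*E'),\qquad j=1,2,
\]
are positive semidefinite with trace $O(L)$. They can be applied to a vector in time $O(M^2L)$, and the trace of the added term is computed in time $O(M^2)$.

The Hutch++ algorithm \cite{MMMW} estimates the trace of a real positive semidefinite matrix of size $O(M)$ to relative error $1/m$, with probability at least $39/40$, from $O(m)$ matrix--vector products and $O(Mm^2)$ further operations. Apply it to the real $2|V|\times2|V|$ forms of the two matrices, with $m$ a large constant times $L/\eps$. If $m>M$, compute $d_V$ directly instead. In either case we obtain $\ln d_V$ within $\eps/40$ in time $M^2L^{O(1)}/\eps$.

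The total error is at most $\eps$, the failure probability is at most $3/20$, and the time is $O(M^2\eps^{-2+\delta})$. The algorithm runs whichever version has the smaller bound.
\end{proof}

\section{Discussion}

Theorem \ref{main} shows that neither the exponent $2$ nor the product form of the cost $M^2\eps^{-2}$ is intrinsic to additive estimation of the permanent. The second improvement is the larger one. At $\eps=1/M$, for example, the bound falls from $O(M^4)$ to $O(M^3)$. Our constants are far too large for the algorithm to be practical as stated.

The best exponent of $1/\eps$ remains open. Theorem \ref{near} brings it arbitrarily close to $1$ when $\lambda=o(L)$, and Lemma \ref{variance} settles the case $\lambda>3000L$. The difficult matrices therefore have $\lambda$ comparable to $L$, and our $\delta$ is small because the constants in these two results are far apart. It would be interesting to know whether time $\mathrm{poly}(M)\,\eps^{-1-o(1)}$ is possible for every contraction, and whether the additive term $M^3$ can be replaced by $M^{2+o(1)}$.

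\end{document}
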